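# Convexity and Hardness of Power Flow Problem at Small Angles: One R/X Ratio versus Two

Claude

*Autonomous unpublished manuscript*

**Abstract—** Consider a power network without shunt elements whose PQ buses are loads, and suppose that its power flow (PF) problem has a solution with every complex voltage within $\varepsilon$ of 1. Semidefinite programming is known to find this solution if $\varepsilon$ is below a threshold that depends on the network. This paper asks whether some convex program works with a threshold that does not, and shows that the answer depends on the number of R/X ratios in the network. Suppose that all lines share one ratio and that the loads have lagging power factor angles at least $\omega$ below the impedance angle. Then, for $\varepsilon=\omega/100$ and any topology, the solution is unique and a convex program finds it in polynomial time. If any two line types with different ratios are allowed, finding such a solution is NP-hard for every $\varepsilon>0$. This holds with bounded degree, unit set points and unity power factor loads. Unless NP = RP, it does not help to know that the solution is the only one near the flat profile and is joined to that profile by a nonsingular path. On the same networks, predicting the state reached by ramping one generator from a solved base case is PSPACE-complete, although the whole path is nonsingular and stays within $\varepsilon$ of the flat profile.

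## I. INTRODUCTION

The classical PF problem for an $n$-bus network with admittance matrix $\mathbf Y$ is to find $\mathbf V\in\mathbb C^n$ such that

$$P_k+\mathbf iQ_k=V_k\,\overline{(\mathbf{YV})_k},\qquad k=1,\dots,n. \tag{1}$$

Here $P_k,Q_k$ are given at PQ buses, $P_k,|V_k|$ are given at PV buses, and $|V_k|$ is given at the slack bus, whose angle is zero. The solutions of interest are usually near the flat profile $\mathbf 1_n$. We write $\mathcal B_\varepsilon$ for the set of vectors with zero slack angle and $\|\mathbf V-\mathbf 1_n\|_\infty\le\varepsilon$.

### A. Convexification Near the Flat Profile

Madani, Lavaei and Baldick [1] replace $\mathbf{VV}^*$ by a matrix $\mathbf W\succeq0$ and minimize $\langle\mathbf W,\mathbf M\rangle$ subject to the specifications. They prove that, on every network, a suitable $\mathbf M$ makes this semidefinite program (SDP) exact on some ball around $\mathbf 1_n$. The radius is not quantified. Their central question is whether the recoverable region can be made to cover the practical solutions. We study this question for balls whose radius is independent of the network, and we allow arbitrary convex programs and arbitrary algorithms.

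### B. Earlier Work

Monotone operator methods solve PF on domains described by network-dependent matrix inequalities [2]. Contraction arguments treat networks with PQ buses only [3], [4]. Energy functions are convex on explicit domains for lossless networks, and for networks with one R/X ratio and no PV buses [5]. Radial and lossless networks are studied further in [6], [7]. When all voltage magnitudes are fixed, monotonicity gives uniqueness results [8], [9]. Multiple stable solutions are known to arise from loop flows [9] and from reverse power flow [10].

Lehmann, Grastien and Van Hentenryck [11] prove that AC feasibility is NP-hard on trees, even with small angle limits. Bienstock and Verma [12] prove strong NP-hardness on general graphs. Both reductions encode discrete choices through operating limits, and in [11] the dispatch is free. They do not address the square system (1) near a nonsingular, almost flat solution.

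### C. Contributions

We prove the following dichotomy for networks without shunts whose PQ buses are loads.

- **One ratio.** Under a condition on the load power factors, PF is a convex problem on a ball whose radius is independent of the size, topology and line lengths (Theorem 1). Losses, meshes, PV buses and PQ buses may all be present.
- **Two ratios.** PF is NP-hard on every ball, however close the two ratios are (Theorem 2). Tracking the operating point inside the ball is PSPACE-complete (Theorem 3).

The hardness results rest on a simulation lemma: with two line types, the PF equations in an arbitrarily small ball can imitate circuits built from any fixed list of smooth maps.

Several ingredients are borrowed. The proof of Theorem 1 uses a Hopf–Cole substitution and the Bellman function of the Carleson embedding theorem [13]. That passive networks can have gain above one is classical for RC circuits [14]. Theorem 3 uses Barrington's construction [15] as scaled to PSPACE by Cai and Furst [16]. PSPACE-completeness of homotopy methods for fixed points and games is due to Goldberg, Papadimitriou and Savani [17].

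### D. Notations

The set of PQ buses is $\mathcal Q$, and $\mathcal V$ consists of the PV buses and the slack bus. We write $\theta_k=\angle V_k$. Norms are maximum norms and the operator norms they induce. A $C^1$ bound is a bound on a map and on its derivative. The letters $c$ and $C$, when used as factors, denote positive constants that may change from line to line.

## II. PRELIMINARIES

All networks are connected and have no shunts. Each line is a series impedance $z$ with $\operatorname{Re}z\ge0$ and $\operatorname{Im}z>0$. Let $\mathcal J$ be the set of voltage vectors at which the Jacobian of the $2n-1$ specified quantities is nonsingular.

*Definition 1:* A vector is **$\varepsilon$-practical** if it is joined to $\mathbf 1_n$ by a path in $\mathcal J\cap\mathcal B_\varepsilon$.

*Definition 2:* Fix two impedances $z_1,z_2$ with rational real and imaginary parts. A PF instance is **plain** if:

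- every line has impedance $z_1$ or $z_2$;
- every voltage set point is 1, and $P_k\ge0$ at every PV bus;
- $P_k\le0$ and $Q_k=0$ at every PQ bus.

We often solve a group of equations for a group of unknowns and substitute the result. If the corresponding Jacobian block is nonsingular, the Schur complement formula shows that this preserves singularity and nonsingularity of the whole system.

*Lemma 1:* On a finite set, let $(\mathcal Gf)_x=\sum_yq_{xy}(f_x-f_y)$ with $q_{xy}\ge0$. Suppose that from every point a given boundary set can be reached along pairs with $q_{xy}>0$. If $\mathcal Gf\ge0$ off the boundary and $f\ge0$ on it, then $f\ge0$.

*Proof:* A negative minimum at $x$ is also attained at every $y$ with $q_{xy}>0$, and hence on the boundary. ∎

## III. MAIN RESULTS

### A. One R/X Ratio

*Assumption 1:* For some $\omega\in(0,\pi/2]$, all lines have the same impedance angle $\phi\ge\omega$, and every PQ bus satisfies

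$$P_k+\mathbf iQ_k=-d_ke^{\mathbf i\varphi_k},\qquad d_k\ge0,\qquad 0\le\varphi_k\le\phi-\omega .$$

Put $\varepsilon=\omega/100$, and suppose that PF has a solution in $\mathcal B_\varepsilon$. Give the buses of $\mathcal V$ their prescribed magnitudes and arbitrary angles $\theta$ with $\|\theta\|<3\varepsilon$. We will show that the equations at $\mathcal Q$ then have a unique solution $\mathbf V(\theta)$ within $10\varepsilon$ of $\mathbf 1_n$. Let $\hat P_k(\theta)$ be the resulting active power at $k\in\mathcal V$. For $\kappa>0$, consider

$$\begin{aligned}
\underset{\psi\in I^{\mathcal V}}{\text{maximize}}\quad&\textstyle\sum_k\psi_k\\
\text{subject to}\quad&\psi_k\big(\hat P_k(\kappa^{-1}\log\psi)-P_k\big)\le0\quad\text{at PV buses},\\
&\psi_{\rm slack}=1,
\end{aligned}\tag{2}$$

where $I$ is an interval with rational endpoints that contains $[e^{-2\kappa\varepsilon},e^{2\kappa\varepsilon}]$ and lies in $(e^{-3\kappa\varepsilon},e^{3\kappa\varepsilon})$.

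**Theorem 1:** There is a constant $\kappa$, depending only on $\omega$, with the following property. If Assumption 1 holds and PF has a solution $\mathbf V^\star\in\mathcal B_{\omega/100}$, then:

i) $\mathbf V^\star$ is the only solution in $\mathcal B_{\omega/100}$, and it belongs to $\mathcal J$.

ii) Problem (2) is convex, and its unique solution is $\psi_k^\star=e^{\kappa\theta_k^\star}$.

iii) For fixed $\omega$ and rational data, $\mathbf V^\star$ can be computed within $2^{-p}$ in time polynomial in $p$ and the input length.

Problem (2) is not an SDP of the form used in [1]. Its constraints are evaluated by a contraction.

### B. Two R/X Ratios

Fix $z_1,z_2$ whose ratios $\rho_j=\operatorname{Re}z_j/\operatorname{Im}z_j$ are different. The radius $\varepsilon_0>0$ below depends only on $z_1,z_2$. "Constant" and "bounded" allow dependence on $z_1,z_2$ and $\varepsilon$.

**Theorem 2:** Fix $\varepsilon\in(0,\varepsilon_0)$. Every 3-CNF formula can be converted in polynomial time into a plain instance, with bounded degree and data from a fixed finite set of rationals, such that:

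i) The solutions in $\mathcal B_{\varepsilon_0}$ are in bijection with the satisfying assignments.

ii) Each of these solutions is $\varepsilon$-practical.

iii) The assignment can be read from an approximation of the solution with a constant accuracy.

In particular, it is NP-hard to distinguish plain instances that have an $\varepsilon$-practical solution from those with no solution in $\mathcal B_{\varepsilon_0}$.

*Corollary 1:* For every $\varepsilon\in(0,\varepsilon_0)$, the following hold for plain instances.

i) On some network, no objective $\mathbf M$ makes the SDP of [1] recover all $\varepsilon$-practical vectors.

ii) Unless NP = RP, no polynomial-time algorithm approximates the solution to every prescribed constant accuracy, even under the promise that there is exactly one solution in $\mathcal B_{\varepsilon_0}$ and that it is $\varepsilon$-practical.

Part (ii) covers every convex formulation that can be built and solved in polynomial time, including those whose objective depends on the specifications.

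When several solutions exist, the usual way to select one is continuation from a base case [18]. The *ramp problem* has as input specifications $\mathbf X^0,\mathbf X^1$, a rational solution $\mathbf V^0$ for $\mathbf X^0$, a bus $k$ and a rational threshold. It is promised that $\mathbf V^0$ continues to a path $\mathbf V(t)\in\mathcal J\cap\mathcal B_\varepsilon$ of solutions for $(1-t)\mathbf X^0+t\mathbf X^1$, $0\le t\le1$. The question is whether $\operatorname{Im}V_k(1)$ is at least the threshold.

**Theorem 3:** For every $\varepsilon\in(0,\varepsilon_0)$, the ramp problem is PSPACE-complete on plain instances of bounded degree. It remains hard when $\mathbf V^0$ is $\varepsilon$-practical, only one generator changes its output, the change is at most $\varepsilon$, and $\operatorname{Im}V_k(1)$ is at least a constant away from the threshold.

Under Assumption 1 with $\varepsilon\le\omega/100$, Theorem 1 computes the same endpoint to any accuracy in polynomial time.

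## IV. PROOFS

### A. Proof of Theorem 1

Constants in this subsection depend only on $\omega$. Write $\mathbf Y=e^{-\mathbf i\phi}\mathbf L$, where $\mathbf L$ is the Laplacian with weights $w_{kl}=1/|z_{kl}|$. With $\nu_k=\phi-\varphi_k\in[\omega,\pi/2]$, the load equations are

$$(\mathbf{LV})_k=-d_ke^{\mathbf i\nu_k}/\overline{V_k},\qquad k\in\mathcal Q. \tag{3}$$

*Step 1: Eliminating the loads.* Let $h$ vanish on $\mathcal V$ and satisfy $\mathbf Lh=d$ on $\mathcal Q$. The function

$$h^\star=\varepsilon+\operatorname{Re}\{e^{-\mathbf i\pi/4}(1-\mathbf V^\star)\}$$

lies in $[0,2\varepsilon]$, and (3) gives $\mathbf Lh^\star\ge d/2$ on $\mathcal Q$. Lemma 1 yields $0\le h\le4\varepsilon$.

Equation (3) can be written as

$$\mathbf V[\mathcal Q]=\mathbf U-\mathbf L[\mathcal Q,\mathcal Q]^{-1}\big(d_ke^{\mathbf i\nu_k}/\overline{V_k}\big)_{k\in\mathcal Q}.$$

The entries of $\mathbf U$ are convex combinations of the voltages on $\mathcal V$, so they are within $4\varepsilon$ of 1. The inverse matrix is nonnegative and sends $d$ to $h$. Hence the right side maps the ball of radius $10\varepsilon$ around $\mathbf 1$ into the ball of radius $9\varepsilon$, with Lipschitz constant below $1/2$.

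This defines $\mathbf V(\theta)$ as a smooth function whose angles are at most $11\varepsilon$ in absolute value. The Jacobian block of the loads is nonsingular. A small common shift of $\theta$ rotates $\mathbf V(\theta)$ and leaves each $\hat P_k$ unchanged.

*Step 2: A maximum principle.* Differentiate along $\theta+t\xi$, and use the coordinates $\dot V_k=e^{\mathbf i\omega/4}(p_{k,1}+\mathbf ip_{k,2})$. At each load, (3) gives

$$\begin{aligned}
\mathbf Lp_1-(\operatorname{Re}\zeta)p_1-(\operatorname{Im}\zeta)p_2&=0,\\
\mathbf Lp_2+(\operatorname{Re}\zeta)p_2-(\operatorname{Im}\zeta)p_1&=0,
\end{aligned}\qquad \zeta_k=\frac{d_ke^{\mathbf i(\nu_k-\omega/2)}}{\overline{V_k}^{\,2}} .$$

Denote the left side by $\mathcal Ap$. If $d_k>0$, the angle of $\zeta_k$ lies in $[\omega/4,\pi/2-\omega/4]$. Thus $\operatorname{Im}\zeta_k\ge cd_k$, and the off-diagonal entries of $\mathcal A$ are nonpositive.

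Rotation gives the solution $\dot{\mathbf V}=\mathbf{iV}$. Its coordinates $a_{k,s}$ lie in $[c,C]$, because the angle of $\mathbf ie^{-\mathbf i\omega/4}V_k$ is within $\omega/8$ of $\pi/2-\omega/4$. Therefore $\mathcal Gf=a^{-1}\mathcal A(af)$ has the form in Lemma 1, on the states $(k,s)$ with boundary $\mathcal V\times\{1,2\}$. Both rates between $(k,1)$ and $(k,2)$ are at least $cd_k$.

The coordinates of $\dot{\mathbf V}$ are $af$, where $\mathcal Gf=0$ and $f=\xi$ on the boundary. Also, $\mathcal A(h,h)\ge d-2|\zeta|h\ge d/2$. Hence $\tilde h=(h,h)/a$ satisfies $0\le\tilde h\le C$ and $\mathcal G\tilde h\ge cd$.

*Step 3: Second derivatives.* Let $ar$ be the coordinates of $\ddot{\mathbf V}$. Differentiating (3) twice gives

$$|(\mathcal Gr)_{k,s}|\le Cd_k(f_{k,1}^2+f_{k,2}^2),$$

and $|r|\le C\xi^2$ on the boundary. Let $\mathcal Gg=0$ with $g=\xi^2$ on the boundary, and put

$$B_1=g-f^2,\qquad B_2=g-\frac{f^2}{1+\tilde h}.$$

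Both vanish on the boundary and are at most $g$. Since $\mathcal Gf=0$,

$$(\mathcal GB_1)_x=\sum_yq_{xy}(f_x-f_y)^2\ge cd_k(f_{k,1}-f_{k,2})^2,\qquad x=(k,s).$$

The function $f^2/(1+\tilde h)$ is jointly convex in $(f,\tilde h)$. Its tangent plane inequality gives

$$\mathcal GB_2\ge\frac{f^2}{(1+\tilde h)^2}\,\mathcal G\tilde h\ge cdf^2 .$$

Lemma 1 now applies to $C(g+B_1+B_2)\pm r$ for large $C$. It shows that $|r|\le\kappa g$ for a constant $\kappa$.

Fix $k\in\mathcal V$ and take $\xi_k=0$. Define $b_1+\mathbf ib_2=e^{\mathbf i(\phi-\omega/4)}V_k$, so that $b_1,b_2\in[c,C]$. The first two derivatives of $\hat P_k$ along $\xi$ are

$$-\sum_{l,s}w_{kl}b_sa_{l,s}f_{l,s}\qquad\text{and}\qquad-\sum_{l,s}w_{kl}b_sa_{l,s}r_{l,s}. \tag{4}$$

Since $g$ is the function $f$ associated with the direction $\xi^2$, we obtain

$$\partial_j\hat P_k\le0\ \ (j\ne k),\qquad \big|\nabla^2\hat P_k[\xi,\xi]\big|\le-\kappa\sum_{j\ne k}\xi_j^2\,\partial_j\hat P_k. \tag{5}$$

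*Step 4: Convexity.* Let $F_k(\psi)$ be the constraint function in (2). It is locally homogeneous of degree one, so its Hessian annihilates $\psi$. It is therefore enough to test directions $(\kappa\psi_j\xi_j)_j$ with $\xi_k=0$. Along such a direction $\dot\theta=\xi$ and $\ddot\theta=-\kappa\xi^2$. The second derivative of $F_k$ is

$$\psi_k\Big(\nabla^2\hat P_k[\xi,\xi]-\kappa\sum_{j\ne k}\xi_j^2\,\partial_j\hat P_k\Big),$$

which is nonnegative by (5).

*Step 5: Comparison.* Call $j,k\in\mathcal V$ neighbors if they are joined by a path whose inner buses are loads. For $\xi$ equal to the $j$-th unit vector, $f\ge0$ and $f_x\ge q_{xy}f_y/\sum_{y'}q_{xy'}$. Applying this along the path and using (4), we find $\lambda\in(0,1]$ such that

$$-\partial_j\hat P_k\ge\lambda\ \text{ for neighbors},\qquad \sum_{j\ne k}|\partial_j\hat P_k|\le\lambda^{-1}.$$

For rational data, $\log(1/\lambda)$ is polynomial in the input length.

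Suppose that $\theta_{\rm slack}=0$ and $\hat P_k(\theta)\le P_k+\beta$ at all PV buses, with $\beta\ge0$. Put $u=\theta-\theta^\star$ and $v_k=\max_ju_j-u_k\ge0$. Averaging the Jacobian over the segment from $\theta^\star$ to $\theta$ gives

$$\sum_{j\ne k}J_{kj}(v_j-v_k)\le\beta,$$

where the $J_{kj}\ge0$ obey the same two bounds. Thus $v_j\le\lambda^{-1}\beta+\lambda^{-2}v_k$ whenever $j$ is a neighbor of a PV bus $k$. Following neighbors from a maximizer of $u$ to the slack bus yields

$$\theta_k\le\theta_k^\star+n\lambda^{-2n}\beta\qquad\text{for all }k\in\mathcal V. \tag{6}$$

With $\beta=0$, this proves (ii). Exchanging the roles of two solutions proves uniqueness. The same argument applied to a null vector of the Jacobian and to its negative proves $\mathbf V^\star\in\mathcal J$.

For (iii), consider the convex function

$$\Psi(\psi)=-\sum_k\psi_k+\Omega\max\{0,\max_kF_k(\psi)\}$$

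on the box with $\psi_{\rm slack}=1$, the inner maximum being over PV buses. By (6), the choice $\Omega=Cn^2\lambda^{-2n}$ gives $\Psi(\psi)-\Psi(\psi^\star)\ge\|\psi-\psi^\star\|$. The contraction of Step 1 evaluates $\Psi$ to any precision in polynomial time, and $\Psi$ has a Lipschitz constant of polynomial bit length. The ellipsoid method minimizes such a function over a box within $2^{-p}$ in polynomial time [19, Sec. 4.3]. Step 1 then recovers the load voltages. ∎

### B. Wires

From now on, number the line types so that $\rho_1>\rho_2$. Constants may depend on parameters already fixed, but not on the size of the construction or on the wire length $N$.

A **cell** consists of two PV buses, its *head* and *tail*, and a load between them. The head line has impedance $z_1$ and the tail line has impedance $z_2$. Put $Z=z_1+z_2$ and $z_0=z_1z_2/Z$. The load consumes $d=\tau|1+\tau z_0|^{-2}$, where $\tau\ge0$ is a parameter.

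If the tail and head voltages are $1$ and $e^{\mathbf i\vartheta}$, the load voltage solves

$$U=(z_1+z_2e^{\mathbf i\vartheta})/Z-z_0d/\overline U .$$

For $|\vartheta|\le\vartheta_*$ and $\tau\le\tau_*$, with small constants $\vartheta_*,\tau_*$, this is a contraction on $|U-1|\le1/2$. The load can thus be eliminated, and $U=1+O(|\vartheta|+\tau)$.

In the *base state* $\vartheta=0$, we have $U=(1+\tau z_0)^{-1}$. Both ends then supply nonnegative active power, since $\operatorname{Re}(z_j/Z)>0$. Let $p(\vartheta)$ be the increase in the power supplied by the head, relative to the base state. Let $q(\vartheta)$ be the decrease in the power supplied by the tail.

*Lemma 2:* After decreasing $\vartheta_*$ and $\tau_*$, we have $p',q'\in[c,C]$. Moreover, $\mu_\tau=q'(0)/p'(0)$ is continuous in $\tau$, equals 1 at $\tau=0$, and is below 1 for $0<\tau\le\tau_*$.

*Proof:* At $\tau=0$, $p'(0)=q'(0)=\operatorname{Im}Z/|Z|^2>0$. In general, $p-q$ is the change in the line losses. The currents toward the load are

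$$I_1=J+z_2I/Z,\qquad I_2=-J+z_1I/Z,$$

where $J=(e^{\mathbf i\vartheta}-1)/Z$ and $I=d/\overline U$. At $\vartheta=0$ we have $I=\tau+O(\tau^2)$ and $\partial_\vartheta I=O(\tau)$. Differentiating $\sum_j(\operatorname{Re}z_j)|I_j|^2$ gives

$$p'(0)-q'(0)=\frac{2\tau(\rho_1-\rho_2)\operatorname{Im}z_1\operatorname{Im}z_2}{|Z|^2}+O(\tau^2). \tag{7}$$

∎

A **wire** is a chain of $N$ cells, the tail of each being the head of the next. A **net** is a rooted tree of wires, with at most two children per node and all tails toward the root. The base output of a PV bus is the sum of its base contributions to the adjacent cells.

Fix $\tau\in(0,\tau_*]$ and let $T=q\circ p^{-1}$. By Lemma 2, there are $f_0>0$ and $\mu<1$ such that $0<T'\le\mu$ on $[-f_0,f_0]$. Define

$$\Delta(f)=\sum_{j=0}^{N-1}p^{-1}(T^jf).$$

Then $\Delta(0)=0$ and $0<\Delta'\le C$. The derivatives $\Delta'$ converge uniformly as $N\to\infty$.

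*Lemma 3:* Consider a net with $w$ wires, with $\mu^N\le1/2$ and all cell angles at most $\vartheta_*$ in absolute value. Suppose that extra power $f_k\in[-f_0,f_0]$ enters at each leaf $k$, while the inner PV buses keep their base outputs. Then the balance equations at the non-root PV buses determine the cell angles, with nonsingular Jacobian, and

$$\theta_k=\theta_{\rm root}+\Delta(f_k)+O(w\mu^N).$$

The extra power arriving at the root is $O(\mu^N)$. Both errors are bounded in $C^1$ as functions of $f$. Every PV angle in the net is within $C\|f\|+O(w\mu^N)$ of the root angle.

*Proof:* At each non-root PV bus, $p$ of the rootward cell equals the sum of $q$ over the other adjacent cells, or equals $f_k$ at a leaf. This system is triangular and $p'>0$. A wire that receives $f$ at its head therefore has angle drop $\Delta(f)$ and delivers $T^Nf$. By induction from the leaves, every wire that does not end at a leaf receives at most $2\mu^N\|f\|$, and the derivative of this quantity has norm at most $2\mu^N$. ∎

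Thus a wire copies an angle from tail to head, while power drawn at the head has almost no effect on the tail.

### C. Gates

A **gate** is a network with three PV terminals $a,b,c$, whose other buses have zero injection. We call $a,b$ its inputs and $c$ its output. Eliminating the other buses (Kron reduction) gives a triangle with admittances $y_{kl}$. Put $\beta_{kl}=-\operatorname{Im}y_{kl}$.

The active power $g_k(\theta_a,\theta_b,\theta_c)$ entering at terminal $k$ is analytic and vanishes at the origin. Its linear part is $\sum_l\beta_{kl}(\theta_k-\theta_l)$. For real terminal voltages $u$ with extension $U$ to the whole gate,

$$\sum_{\{k,l\}}\beta_{kl}(u_k-u_l)^2=\sum_{\text{lines }kl}\frac{\operatorname{Im}z_{kl}}{|z_{kl}|^2}\,|U_k-U_l|^2. \tag{8}$$

This is positive unless $u$ is constant, so $\beta_{ac}+\beta_{bc}>0$. For angles in a small interval $[-\alpha,\alpha]$, the equation $g_c=0$ is therefore equivalent to $\theta_c=G(\theta_a,\theta_b)$ with $G$ analytic. A small nonzero value of $g_c$ perturbs $G$ smoothly. We use three gates.

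*Averagers.* For $j=1,2$, join $c$ to $a$ and to $b$ by lines $z_j$. The equation $g_c=0$ reads

$$\sum_{k=a,b}\big(\sin(\theta_c-\theta_k)+\rho_j(1-\cos(\theta_c-\theta_k))\big)=0.$$

The resulting function $A_j(u,v)$ has linear part $(u+v)/2$, and

$$A_j(x,0)=x/2-\rho_jx^2/8+O(x^3). \tag{9}$$

*Extrapolator.* Join $b$ to $c$ by a path of $h$ lines $z_1$, and join each inner bus of the path to $a$ by a line $z_2$. Let $\zeta+\zeta^{-1}=2+z_1/z_2$. The right side is not real, so $\zeta$ is not real and we may take $|\zeta|>1$. Solving the recurrence along the path gives

$$y_{bc}=\frac{\zeta-\zeta^{-1}}{z_1(\zeta^h-\zeta^{-h})}.$$

The powers of $\zeta/|\zeta|$ accumulate at every point of a subgroup of the circle with at least three elements. Hence $\beta_{bc}<0$ for some $h\ge2$, which we fix. The resulting function $E(u,v)$ has linear part $(1+\gamma)u-\gamma v$, where

$$\gamma=-\beta_{bc}/(\beta_{ac}+\beta_{bc})$$

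is positive and rational.

Put $\Lambda=1+\gamma$ and $H(x)=E(x,0)$. Decrease $\alpha$ so that $H'\ge1+\gamma/2$ on $[-\alpha,\alpha]$. An orbit $x,Hx,\dots,H^jx$ in this interval grows at least geometrically. Multiplying the one-step estimates, as in Koenigs' linearization, gives uniformly in $j$

$$H^j(x)=\Lambda^jx\,e^{O(|H^jx|)},\qquad (H^j)'(x)=\Lambda^je^{O(|H^jx|)}. \tag{10}$$

By induction, the orbit does remain in the interval whenever $\Lambda^j|x|$ is below a small constant.

A **formula** is an expression built from variables and 0 using $A_1,A_2,E$.

*Lemma 4:* Let $F:\mathbb R^k\to\mathbb R$ be $C^1$ with $F(0)=0$, and let $R,\nu>0$. For all large $m$, with $\eta=\Lambda^{-m}$, there is a formula $\mathsf f$ such that $\eta^{-1}\mathsf f(\eta x)$ is within $\nu$ of $F(x)$ in $C^1([-R,R]^k)$. All its subformulas are at most $\nu$ in absolute value on $[-R\eta,R\eta]^k$.

*Proof:* Call $F$ realizable if the conclusion holds for all $R,\nu$. Realizable functions are closed under composition and under $C^1$ limits on compact sets.

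The linear part of any fixed formula is realizable. These linear parts include 0 and the coordinates. They are closed under midpoints and under multiplication by $\Lambda$ and by $-\gamma$. Their closure is therefore convex, contains a neighborhood of 0, and is invariant under $\Lambda$. Hence every linear form is realizable.

Write $\gamma=k_1/k_2$ with positive integers $k_1,k_2$. For large $j$, the form

$$2^{-j}\big(k_1u+k_2(-\gamma v)\big)=2^{-j}k_1(u-v)$$

is a dyadic convex combination of $u$, $-\gamma v$ and $0$. It is thus exactly the linear part of a formula $D(u,v)$. The two formulas $D(A_1(x,0),A_1(x,0))$ and $D(A_2(x,0),A_1(x,0))$ have zero linear part. By (9), their quadratic parts differ. One of them is therefore $S(x)=sx^2+O(x^3)$ with $s\ne0$.

By (10), $\eta^{-1}H^m(S(\eta x))\to sx^2$ in $C^1$ on compact sets, and all intermediate values are $O(\eta)$. So $x^2$ is realizable. Polarization gives products, and hence all polynomials without constant term. These are $C^1$-dense among the functions in the statement. ∎

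### D. Simulation of Programs

Fix a finite list of smooth maps that vanish at the origin. A **program** is a sequence of variables $x_1,\dots,x_\ell$, each in $\mathbb R$ or $\mathbb R^2$. Each variable has one equation, of one of the forms

$$x_i=t_i\qquad\text{or}\qquad x_i=F_i(x_i,\text{ some earlier variables}).$$

Here $t_i\in[0,1]$ is an input and $F_i$ is from the list. Put $\delta=1/100$. An **approximate solution** satisfies every equation within $\delta$. A point $x$ is **regular** if $\|x\|\le5$ and $\partial F_i/\partial x_i=0$ at $x$ for all $i$.

Choose $\varepsilon_0$ so small that, in $\mathcal B_{\varepsilon_0}$, all angles are at most $\min\{\alpha,\vartheta_*,1/10\}/2$ in absolute value and the elimination of cell loads applies.

*Lemma 5:* Fix the list and $\varepsilon\in(0,\varepsilon_0)$. There are rationals $\eta>0$ and $\bar P\in(0,\varepsilon]$ with the following property. Any program whose origin is regular can be converted in polynomial time into a plain instance of bounded degree, with data from a finite set and a rational solution $\mathbf V^0$.

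Each scalar coordinate of the program has a marked bus. Let $x(\mathbf V)$ be the vector of marked angles divided by $\eta$; then $x(\mathbf V^0)=0$. Let $\mathbf X(\mathbf t)$ be the specification obtained by adding $\bar Pt_i$ to the output of the marked bus of each input. For solutions $\mathbf V,\mathbf V'\in\mathcal B_{\varepsilon_0}$ of $\mathbf X(\mathbf t)$:

i) $x(\mathbf V)$ is an approximate solution.

ii) If $x(\mathbf V)$ is regular, then $\mathbf V\in\mathcal J\cap\mathcal B_\varepsilon$.

iii) If all derivatives of all $F_i$ vanish on the segment from $x(\mathbf V)$ to $x(\mathbf V')$, then $\mathbf V=\mathbf V'$.

Moreover,

iv) $\mathbf V^0$ is $\varepsilon$-practical.

*Proof:* We choose constants in the order $\tau,m_0,R,m,K,\tau_1$. Finally we set $N=C\ell$ for a large constant $C$.

*Construction.* Take a rational $\tau>0$ that is small compared with $\varepsilon$. Take $m_0$ so that $\Lambda^{-m_0}$ is small compared with $\varepsilon$. Let $R=C\Lambda^{m_0}\ge6$, with $C$ large enough for the use of (10) below.

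For large $m$, apply Lemma 4 to each coordinate of $F_i(2v,\cdot)$, on the cube of radius $R+1$. Substitute $A_1(x_i,0)$ for $v$, coordinate by coordinate. We call these last gates *feedback gates*. With $\nu$ small enough, the resulting formulas approximate $F_i$ within $\delta/4$ in $C^1$ on the cube of radius $R$, in units of $\eta=\Lambda^{-m}$. Their subformulas are small compared with $\varepsilon$. Only finitely many formula shapes occur.

Build one gate for each operation, and mark the final output of each formula. To each marked bus attach also a chain of $m-m_0$ gates that computes $H^{m-m_0}$. The output of this chain is not used. Replace every line inside a gate by $K$ copies in series, joined at zero-injection buses. This divides the gate powers by $K$.

Connect each gate output and each input bus, by a net, to the gate inputs that read it. The slack bus supplies the constant 0 in the same way. The input buses are additional leaves of the slack bus's net. Choose $\bar P=\eta(1-\mu_\tau)p'(0)$, which is rational. For large $m$ and $N$, we have $|\Delta(\bar Pt)-\eta t|\le\delta\eta/2$ on $[0,1]$.

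In $\mathbf V^0$, every cell is in its base state and all other voltages are 1. The instance is plain, has bounded degree, and has $O(\ell)$ wires.

*Reduced equations.* The extra power entering a net at a gate input $k$ is $-g_k/K$. For large $K$ and $m$, all leaf powers are below $f_0$. Eliminate the PQ buses, and then apply Lemma 3 to each net, treating the net of the slack bus last. The remaining unknowns are the angles of the gate terminals and input buses. They satisfy

$$\begin{aligned}
\theta_k&=\theta_{{\rm src}(k)}+\Delta(-g_k/K)+e_k&&\text{at gate inputs},\\
\theta_c&=G(\theta_a,\theta_b)+e_c&&\text{at gate outputs},\\
\theta_k&=\Delta(\bar Pt_k)+e_k&&\text{at input buses}.
\end{aligned}\tag{11}$$

Here ${\rm src}(k)$ is the root of the net feeding $k$. The term $\Delta(-g_k/K)$ is $O(1/K)$ in $C^1$ and involves only the angles of one gate. The vector $e$ is $O(\ell\mu^N)$ in $C^1$. Both kinds of error can be made as small as needed relative to the fixed formulas and to $\eta$.

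*Part (i).* All angles in the chain attached to a marked bus are at most $\alpha/2$ in absolute value. The chain has fixed length and small errors, so the exact orbit under $H$ stays in $[-\alpha,\alpha]$. Estimate (10) gives $\|x(\mathbf V)\|\le R$. On this cube, the formulas with their errors approximate the $F_i$ within $\delta$. This proves (i).

*Part (ii).* If $\|x\|\le5$, the angles in the chains are $O(\Lambda^{-m_0})$ and those in the formulas are small. Lemma 3 and the elimination of the PQ buses give $\mathbf V\in\mathcal B_\varepsilon$.

Omit $e$ from (11), and group the unknowns by program variable. The Jacobian is then block lower triangular, with $\ell$ diagonal blocks of bounded size. Omit also the $O(1/K)$ terms. Within a block, the unmarked angles are determined triangularly. The Schur complement on the marked angles is within $\delta$ of the identity, by regularity. The diagonal blocks therefore have bounded inverses, and this persists when the $O(1/K)$ terms are restored.

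A block triangular matrix of bounded norm with $\ell$ such diagonal blocks has an inverse of norm at most $C^\ell$. By the choice of $N$, it remains nonsingular after the perturbation $O(\ell\mu^N)$. Thus $\mathbf V\in\mathcal J$.

*Part (iii).* Let $\mathbf e,\mathbf e'$ collect both kinds of error in (11) at the two solutions. Evaluating the formulas and chains, which have bounded depth, gives

$$\begin{aligned}
\|x-x'\|&\le\delta\|x-x'\|+C\|\mathbf e-\mathbf e'\|,\\
\|\theta-\theta'\|&\le C\|x-x'\|+C\|\mathbf e-\mathbf e'\|.
\end{aligned}$$

Also $\|\mathbf e-\mathbf e'\|\le O(1/K+\ell\mu^N)\|\theta-\theta'\|$. For large $K$ and $N$, all these differences vanish.

*Part (iv).* Give each wire its own parameter $\tau_e\in[0,\tau]$, keeping all cells in their base states. These vectors lie in $\mathcal B_\varepsilon$. They equal $\mathbf 1_n$ when all $\tau_e=0$, and $\mathbf V^0$ when all $\tau_e=\tau$. We must find a path on which the linearized equations have no nonzero solution.

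A linearized wire that receives $f$ has angle drop $R_ef$ and delivers $\mu_{\tau_e}^Nf$, where

$$R_e=p'(0)^{-1}\sum_{j<N}\mu_{\tau_e}^{\,j}.$$

By taking $\tau_1>0$ small and $N$ large, we can make $R_e$ exceed any given constant for all $\tau_e\le\tau_1$.

A linearized gate is equivalent to a star with arms $Kr_a,Kr_b,Kr_c$, where

$$(r_a,r_b,r_c)=\frac{(\beta_{bc},\beta_{ac},\beta_{ab})}{\beta_{ab}\beta_{bc}+\beta_{bc}\beta_{ac}+\beta_{ac}\beta_{ab}} .$$

By (8), the denominator is positive, $r_a+r_b>0$, and the only negative arm is $r_a$ of the extrapolator. An averager has $r_c=0$, and we identify its center with $c$. Let $\hat R_a,\hat R_b$ be the sums of the input arms and the values $R_e$ of the wires feeding them.

Call a wire *special* if it feeds input $a$ of an extrapolator or of a feedback gate. The path has three stages.

1) Raise the special wires to $\tau_1$ and all other wires to $\tau$. For small $\tau_1$, all $\hat R_a,\hat R_b$ are positive throughout. The angle of each star center, gate output, input bus and junction is then a positively weighted average of the neighboring angles. Lemma 1, with the slack bus as boundary, shows that all angles vanish.

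2) Raise the special wires of the extrapolators to $\tau$.

3) Raise the special wires of the feedback gates to $\tau$.

During stages 2 and 3, all $\mu_{\tau_e}$ are at most some $\mu_1<1$, and all $R_e$ are bounded. Suppose that there is a null vector of norm 1. Every wire then delivers $O(\mu_1^N)$. The input buses have angles $O(\ell\mu_1^N)$, and each gate satisfies

$$\theta_c=\frac{\hat R_b\,\theta_{{\rm src}(a)}+\hat R_a\,\theta_{{\rm src}(b)}}{\hat R_a+\hat R_b}+O(\ell\mu_1^N). \tag{12}$$

The two coefficients lie in $[-\gamma,1+\gamma]$, whatever $\tau_1$ is.

The system (12) is block triangular. We claim that the linear map taking each $x_i$ around its formula and back to $x_i$ has norm below $1/2$. In stage 2, this holds because the feedback coefficient $\hat R_b/(\hat R_a+\hat R_b)$ is as small as we wish when $\tau_1$ is small. In stage 3, that coefficient lies in $(0,1)$, and the other gates have their ideal coefficients up to $O(1/K)$. The derivative of the formula with respect to $v$ has norm at most $\delta$, since the origin is regular. This proves the claim.

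As in (ii), the gate output angles are $O(C^\ell\ell\mu_1^N)$. The star and wire relations give the same bound for all other angles. For large $N/\ell$, this contradicts the normalization. ∎

*Lemma 6:* Let $\mathbf t(s)$, $0\le s\le1$, be a path of inputs starting at 0. Suppose that every continuous path of approximate solutions, over an initial part of $\mathbf t(s)$ and starting at the origin, consists of regular points. Then $\mathbf V^0$ continues along the whole of $\mathbf X(\mathbf t(s))$ inside $\mathcal J\cap\mathcal B_\varepsilon$.

*Proof:* The inverse function theorem continues the solution locally in $\mathcal B_{\varepsilon_0}$. Lemma 5(i) and (ii) keep it in $\mathcal J\cap\mathcal B_\varepsilon$. At the end of a half-open interval of continuation, the path has an accumulation point in the compact set $\mathcal B_\varepsilon$. Regularity is a closed condition, so this point is a nonsingular solution. By local uniqueness, the path extends through it. ∎

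### E. Proofs of the Hardness Results

Fix smooth functions $\sigma,\chi:\mathbb R\to[0,1]$. The step $\sigma$ is 0 on $(-\infty,0.4]$ and 1 on $[0.6,\infty)$. The bump $\chi$ is 1 on $[0.4,0.6]$ and 0 outside $(0.3,0.7)$.

*Proof of Theorem 2:* For a formula in $k$ Boolean variables, use input variables $a,w,v_1,\dots,v_k$ and the equations

$$x_i=(1-\sigma(w))\sigma(x_i)+\sigma(w)\sigma(v_i),\qquad i=1,\dots,k.$$

For each of the following functions $L$, add a new variable $u$ with equation $u=\sigma(a)L\cdot(1+u)$:

- $L=\chi(x_i)$, for each $i$;
- for each clause, the product of $1-\sigma(x_i)$ over its positive literals and $\sigma(x_i)$ over its negative literals.

These maps come from a finite list, and the origin is regular. Apply Lemma 5, with the input for $a$ equal to 1 and all other inputs equal to 0.

In an approximate solution, $\sigma(a)=1$, so no $L$ can equal 1. Hence $x_i\notin[0.4,0.6]$. It follows that $x_i$ is within $\delta$ of the bit $\sigma(x_i)$, that these bits satisfy every clause, and that $|u|\le\delta$ for each $u$.

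Thus every solution in $\mathcal B_{\varepsilon_0}$ encodes a satisfying assignment, which can be read from the angles with accuracy $\eta/4$. All maps are constant near the box of approximate solutions for one assignment. By Lemma 5(iii), each assignment arises from at most one solution.

Conversely, let $x^\star$ be a satisfying assignment. Move the inputs in five stages: raise $w$ to 1, move $v$ to $x^\star$, lower $w$ to 0, lower $v$ to 0, and raise $a$ to 1.

By continuity, $x$ stays within $\delta$ of 0 in the first stage. In the second stage, its equations do not involve $x$ on the right. In the last three stages, it stays within $\delta$ of $x^\star$. The factor $\sigma(a)L$ is zero throughout. Every point on such a path is regular. Lemma 6 and Lemma 5(iv) give an $\varepsilon$-practical solution that encodes $x^\star$. ∎

*Proof of Corollary 1:* A formula with two satisfying assignments gives two $\varepsilon$-practical vectors with the same specifications. Their matrices $\mathbf{VV}^*$ differ, so they cannot both be the unique solution of one SDP. This proves (i).

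Valiant and Vazirani [20] show that NP = RP if a satisfying assignment of every uniquely satisfiable formula can be found in polynomial time. Together with Theorem 2, this proves (ii). ∎

*Proof of Theorem 3:* For membership, let $\mathcal Z$ be the set of pairs $(t,\mathbf V)\in\mathbb R^{2n}$ that solve the equations with $0\le t\le1$. The promised path is compact and relatively open in $\mathcal Z$, so it is a connected component. Let $\mathcal Z_1$ be the part of $\mathcal Z$ where $t=1$ and the threshold is met. The answer is yes exactly when $(0,\mathbf V^0,0)$ is connected to $(0,\mathbf V^0,1)$ in

$$(\mathcal Z\times\{0\})\cup(\mathcal Z_1\times[0,1])\cup(\mathbb R^{2n}\times\{1\}).$$

Connectivity of two points in a semialgebraic set is decidable in PSPACE [21].

For hardness, we reduce from the evaluation of a quantified Boolean formula.

*Step 1: A word of permutations.* We recall the construction of [15], [16]. Unfold the formula into a complete binary NAND tree of polynomial depth, whose leaf values are computable in polynomial time. Every 5-cycle is a commutator of two 5-cycles [15]. For each node and each 5-cycle $\pi$, we define a word in $S_5$ whose product is $\pi$ if the node is true and the identity otherwise.

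At a leaf, the word has one letter. At an inner node, write $\pi^{-1}=\pi'\pi''\pi'^{-1}\pi''^{-1}$. Concatenate the words for these four factors, using the left and right children alternately, and multiply the last letter by $\pi$.

Apply this at the root, with a 5-cycle on $\{0,\dots,4\}$ that sends 0 to 1. Prefix an equal number of identities. We obtain $\pi_0,\dots,\pi_{2^d-1}$, where $d$ is polynomial and $\pi_0$ is the identity. The letter $\pi_k$ is computable from $k$ in polynomial time by descending the tree. If $j_0=0$ and $j_{k+1}=\pi_k(j_k)$, then $j_{2^d}$ is the truth value of the formula.

*Step 2: A clock.* Let $s_0$ be the only input variable, and put $s_{i+1}=\chi(s_i)$ for $i<d$. For an approximate solution, define $\xi_d=\sigma(s_d)$ and

$$\xi_i=\begin{cases}\xi_{i+1},&s_i\le1/2,\\ 2^{d-i}-\xi_{i+1},&s_i>1/2.\end{cases}$$

Downward induction shows that $\xi_i=0$ when $|s_i|\le\delta$, and $\xi_i=2^{d-i}$ when $|s_i-1|\le\delta$. If $s_i\in[0.4,0.6]$, then $s_{i+1}$ is within $\delta$ of 1, and the two cases agree. Therefore $\xi=\xi_0$ is continuous on approximate solutions. It equals 0 at $t=0$ and $2^d$ at $t=1$.

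If $\xi_d\in\{0,1\}$, then $\xi$ is an integer. Otherwise, none of $s_0,\dots,s_{d-1}$ lies in $[0.4,0.6]$, because that would put $s_d$ within $\delta$ of 0 or 1. The numbers $\sigma(s_i)$, $i<d$, are then bits. They determine an integer $k$, and which of the two identities $\xi=k+\xi_d$ or $\xi=k+1-\xi_d$ holds.

A Boolean circuit of polynomial size computes from these bits the indicators $w_\pi^+$ and $w_\pi^-$, for $\pi\ne{\rm id}$. They indicate that $\pi_k=\pi$ and that the first or second identity holds, respectively. All outputs are 0 on the zero input, since $\pi_0={\rm id}$.

Replace each signal of the circuit by its sum modulo 2 with its value on the zero input. Every Boolean gate then sends $(0,0)$ to 0. Implement it in the program by its multilinear extension, applied to $\sigma$ of its arguments. When the clock bits are exact, all signals are within $\delta$ of their correct values. In all cases they lie in $[-\delta,1+\delta]$.

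*Step 3: A memory with five states.* For $\pi\in S_5$ and $j\in\{0,\dots,4\}$, define the planar curve

$$\Gamma_j^\pi(u)=(j,j)+(\pi(j)-j)\big(\sigma(2u-1),\,\sigma(2u)\big),\qquad0\le u\le1.$$

It runs from $(j,j)$ to $(\pi(j),\pi(j))$. For fixed $\pi$ and $u$, the five points are at mutual distance at least 1. Indeed, their first coordinates are distinct integers for $u\le1/2$, and their second coordinates are distinct integers for $u\ge1/2$.

Let $B$ be a smooth function on $\mathbb R^2$ that is 1 for $\|y\|\le0.3$ and 0 for $\|y\|\ge0.5$. Put

$$\Phi_\pi(y,u)=\sum_jB\big(y-\Gamma_j^\pi(u)\big)\,\Gamma_j^\pi(u).$$

For $\pi={\rm id}$, or for $u\in\{0,1\}$, this is one and the same map $\Phi_0(y)$. Add a variable $y\in\mathbb R^2$ with equation

$$\begin{aligned}
y=\Phi_0(y)&+\sum_{\pi\ne{\rm id}}\sigma(w_\pi^+)\big[\Phi_\pi(y,\sigma(s_d))-\Phi_0(y)\big]\\
&+\sum_{\pi\ne{\rm id}}\sigma(w_\pi^-)\big[\Phi_\pi(y,1-\sigma(s_d))-\Phi_0(y)\big].
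\end{aligned}\tag{13}$$

The right side is a fixed smooth map that vanishes at the origin. On every approximate solution it equals $\Phi_{\pi_k}(y,\xi-k)$, where $k\le\xi\le k+1$.

The curve $Y(\xi)=\Gamma_{j_k}^{\pi_k}(\xi-k)$ is continuous on $[0,2^d]$. If $\|y-Y(\xi)\|<0.3$, the right side of (13) equals $Y(\xi)$ and has zero derivative in $y$. Then $\|y-Y(\xi)\|\le\delta$. By continuity, this last inequality holds along every path of approximate solutions starting at the origin. Such a path consists of regular points.

Lemmas 5 and 6 now give a ramp inside $\mathcal J\cap\mathcal B_\varepsilon$ that starts at an $\varepsilon$-practical vector. At $t=1$, the first coordinate of $y$ is within $\delta$ of the truth value $j_{2^d}$. At its marked bus, $\operatorname{Im}V_k(1)$ is below $\eta/4$ if the formula is false and above $3\eta/4$ if it is true. The threshold $\eta/2$ completes the reduction. ∎

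## V. ILLUSTRATIVE EXAMPLE

*Example 1:* Let $z_1=1+\mathbf i$ and $z_2=\mathbf i$. Equation (7) gives $\mu_\tau=1-\tau+O(\tau^2)$. Each cell thus attenuates a change in power by a fraction close to its load.

For the extrapolator, $y_{bc}=1/(z_1u_h)$, where $u_0=0$, $u_1=1$ and $u_{h+1}=(3-\mathbf i)u_h-u_{h-1}$. The transfer impedances for $h=2,3,4$ are

$$4+2\mathbf i,\qquad 13+\mathbf i,\qquad 36-12\mathbf i.$$

The last one has negative reactance, although every line is inductive. For this six-bus gate, $\beta_{bc}=-1/120$ and $\beta_{ac}+\beta_{bc}=49/120$. To first order,

$$\theta_c=(50\,\theta_a-\theta_b)/49 .$$

Raising $\theta_b$ lowers $\theta_c$. Inequality (5) excludes this behavior under Assumption 1.

## VI. CONCLUSIONS

This paper studies whether small angles and nominal magnitudes make the PF problem convex on networks without shunts whose PQ buses are loads. With one R/X ratio and the power factor condition of Assumption 1, they do, on a ball whose radius is independent of the network. With any two ratios, the problem is NP-hard on every ball, and following the operating point inside the ball is PSPACE-complete.

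The hard networks are artificial and their constants are large, so the results concern worst-case guarantees. Practical solutions are defined here through nonsingular paths, and dynamic stability is not addressed. The path from the flat profile in Lemma 5 is not a proportional scaling of the injections. It remains open whether an SDP of the form in [1], with a suitable objective or additional constraints, can replace problem (2).
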